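# Counting Queries over Changing Records: How Fast Must Privacy Expire?

Claude

*Autonomous unpublished manuscript*

## Abstract

Under gradual privacy expiration, an update received $d$ steps ago may incur privacy loss $h(d)$. Andersson, Henzinger, Pagh, Steiner and Upadhyay studied continual counting in this model and asked about histograms and frequency statistics over changing data. We answer this question for counting queries over records that undergo arbitrary private updates, under pure event-level privacy.

The answer is governed by the number $N(d)$ of outcomes of a $d$-step adaptive experiment on a single record. Loss $O(\log d+\log N(d))$ suffices for constant expected error at every step of an unbounded stream, with no dependence on the number of keys. If every state of a record can be reached in a bounded number of updates, this rate is optimal within a factor $O(\log d)$, and linear loss is necessary exactly when $N$ grows exponentially. For the same records, the loss needed for constant *maximum* error over $T$ steps is $\Theta(\log T+\log N(d))$ at all ages beyond a constant.

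A sufficiently large constant multiple of $\log d$ gives constant error for distinct elements in turnstile streams, where ordinary differential privacy forces error $\Omega(T^{1/4})$. The same holds for every sum of a Lipschitz function of the frequencies. For tables with single-field updates, the optimal rate is either $\Theta(\log d)$ or $\Theta(d)$, and Littlestone dimension decides which. The general algorithm is information-theoretic, and its constants are large.

## 1 Introduction

A curator who publishes statistics forever can keep the error bounded by refreshing the privacy budget at regular intervals. The privacy loss of a data item then grows linearly with its age. Privacy with expiration, introduced by Bolot et al. [8], makes this growth part of the guarantee. Andersson et al. [3] showed that refreshing is wasteful for continual counting: polylogarithmic growth already gives constant mean squared error on an unbounded stream.

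Their analysis uses the fact that changing one bit shifts all later counts by the same amount. This fails once records can change. In a stream of insertions and deletions, one update can alter the number of distinct elements at an irregular set of later times, and that set depends on other private updates. Andersson et al. left histograms and frequency statistics over changing data open.

We ask how fast privacy must expire for such a problem to have bounded error. The answer has two parts.

- *One algorithm for all counting queries.* Its privacy loss depends only on what can be learned about a single record by updating and querying it. The sets of keys, states and queries may all be infinite.
- *A converse.* When records can be created in any state, the same quantity gives a lower bound. In particular, it identifies the problems for which the linear growth caused by refreshing cannot be avoided.

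**Related Works.** Continual observation was introduced by Dwork et al. [12] and Chan et al. [10]. Their $O(\log^2 T)$ maximum error for counting is now known to be optimal under pure differential privacy [5, 15]. Other problems are much harder [17]. Distinct elements in turnstile streams needs error $\Omega(T^{1/4})$ even under event-level privacy [16], and polynomial lower bounds hold for fully dynamic graph statistics [23]. Existing ways around such bounds parameterize the error by properties of the stream [4, 16] or allow multiplicative error [1]. We keep worst-case streams and additive error, and let privacy expire.

For counting with loss $O(\varepsilon\log^\lambda d)$, Andersson et al. [3] obtain maximum error $O(\log(T)/\varepsilon)$ when $\lambda\ge1$, and constant mean squared error when $\lambda>3/2$. They also prove a packing lower bound. We know of no earlier results for the turnstile problems above under gradual expiration.

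Noise that is reduced over time appears in work on gradual release [18, 22]. Gradually relaxing randomized response on each update is a natural route to bounded error for small alphabets. Its loss includes the logarithm of the alphabet size, which in our setting is infinite.

Littlestone dimension [19] is known to govern private learning [2, 9, 14]. Our use of its trees in a packing argument is in the spirit of Feldman and Xiao [14].

### 1.1 Our Contributions

A *record type* consists of:

- a set $S$ of states, with a distinguished state $s_0$ meaning "absent";
- a set $A$ of maps $S\to S$, which contains the identity;
- a set $\Phi$ of predicates $S\to\{0,1\}$, all vanishing at $s_0$ and not all identically zero.

The database has one record for each key in $\mathbb N$, and all records start in $s_0$. At step $t$ the curator receives a private update $x_t=(k_t,a_t)\in\mathbb N\times A$ and a public predicate $\varphi_t\in\Phi$. The map $a_t$ is applied to record $k_t$. The curator then outputs an estimate $y_t$ of
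$$F_t=\#\{k:\text{record }k\text{ now satisfies }\varphi_t\}.$$
The type is *$r$-loadable* if every state can be reached from $s_0$ by at most $r$ maps in $A$. For example, a type that allows inserting a record with an arbitrary value is 1-loadable.

**Definition 1.1 ([3, 8]).** Let $h:\mathbb N\to\mathbb R_{\ge0}$ be non-decreasing. An online algorithm has *loss $h$* if
$$\Pr[(y_1,\dots,y_\tau)\in E\mid x]\le e^{h(\tau-j)}\Pr[(y_1,\dots,y_\tau)\in E\mid x']$$
for every sequence of predicates, all $j\le\tau$, all update streams $x,x'$ that differ only at position $j$, and all measurable $E$.

This is $\varepsilon$-differential privacy with expiration $g$, for $h=\varepsilon g$. An algorithm for unbounded streams has *bounded error* if there is a constant $C$ such that $\Pr[|y_t-F_t|\le C]\ge7/8$ for every input and every $t$.

Our parameter counts the outcomes of an experiment in the sense of Moore [21].

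**Definition 1.2.** A *command* is a pair $(a,\varphi)\in A\times\Phi$. It moves a record from state $s$ to $a(s)$ and returns the bit $\varphi(a(s))$. An *experiment* of length $n$ issues $n$ commands to one record, choosing each from the earlier responses. Let $N(n)$ be the largest number of response strings that one experiment produces as the initial state ranges over $S$. Put
$$\Psi(n)=\ln\big(2nN(n)\big),\qquad \kappa=\lim_{n\to\infty}\frac{\ln N(n)}n .$$

The function $N$ is non-decreasing, $N(1)=2$, and $N(m+n)\le N(m)N(n)$. By Fekete's lemma the limit $\kappa$ exists and $N(n)\ge e^{\kappa n}$ for all $n$. We call $\kappa$ the *entropy* of the type.

**Theorem 1.3.** For every record type and every $\eta>0$, there is an algorithm for unbounded streams with integer outputs and loss
$$h(d)=6\eta+240\,\Psi(d+1),$$
such that $\mathbb E\,e^{\eta|y_t-F_t|}\le3$ for every input and every $t$.

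**Theorem 1.4.** Fix an $r$-loadable type and an integer $C\ge0$, and consider an algorithm with loss $h$. The implied constants below depend only on $r$ and $C$, except as noted.

1. If the algorithm has bounded error with constant $C$, then $h(d)=\Omega(\log d+\Psi(d)/\log d)$. If also $\kappa>0$, then $h(d)=\Omega(d)$, with a constant that depends on $\kappa$ as well.
2. Suppose that on every input of length $T$ the maximum error is at most $C$ with probability at least $2/3$, and that $T$ is large enough in terms of $r$ and $C$. Then $h(d)=\Omega(\log T+\Psi(d))$ whenever $2(2C+1)(r+1)\le d<T$.

With $\eta=\ln(9T)$, Theorem 1.3 answers all $T$ queries exactly with probability at least $2/3$. Hence part 2 is tight for every loadable type. With $\eta=1$, part 1 gives the following for loadable types:

- Bounded error with sublinear loss is possible if and only if $\kappa=0$.
- Bounded error with polylogarithmic loss is possible if and only if $N$ is at most quasi-polynomial.
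- If $N$ is at most polynomial, the optimal loss for bounded error is $\Theta(\log d)$.

For ordinary database tables there are only two possibilities. A *table with $r$ fields* has states $S=D_1\times\dots\times D_r$, where $s_0$ is the all-null row. An update overwrites one field with any value or does nothing, and $\Phi$ is arbitrary. For $J\subsetneq\{1,\dots,r\}$, each assignment to the fields outside $J$ defines a Boolean function of the pair (assignment to $J$, predicate in $\Phi$). Let $\mathcal H_J$ be the class of these functions.

**Corollary 1.5.** For a table, the optimal loss for bounded error is $\Theta(\log d)$ if every $\mathcal H_J$ has finite Littlestone dimension. Otherwise it is $\Theta(d)$.

Over the integers, for instance, point queries to a histogram need logarithmic loss and interval queries need linear loss. Counting the rows in which two fields are equal needs logarithmic loss. Counting those in which the first field is smaller needs linear loss.

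For a prescribed loss above our rate, we also determine the optimal maximum error. It is the packing bound proved for binary counting in [3].

**Corollary 1.6.** Fix a record type and a loss $h$ with $h(d)\ge480\,\Psi(d+1)$ for all $d\ge B$.

1. There is an algorithm for unbounded streams with loss $h$ and $\Pr[|y_t-F_t|>B+c]\le3e^{-c\,h(B)/12}$ for all $t$ and all $c\ge0$.
2. Suppose that some state reachable from $s_0$ satisfies some predicate. As $T\to\infty$, the least maximum error over $T$ steps achievable with probability $2/3$ and loss $h$ is $\Theta(C_T)$, where $C_T=\min\{C\in\mathbb N:C\,h(C)\ge\ln T\}$.

If $N$ is at most polynomial, the corollary applies to $h(d)=\varepsilon\ln^\lambda(d+2)$ for every fixed $\varepsilon>0$ and $\lambda>1$. The error at each step is then bounded, and the optimal maximum error is $\Theta(\log T/(\log\log T)^\lambda)$. This covers distinct elements in turnstile streams.

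Finally, a simpler algorithm handles frequency statistics that need not be counts. In a *turnstile stream*, update $t$ adds $a_t\in\{-1,0,1\}$ to the frequency of key $k_t$. Write $f_t(k)$ for the frequency of $k$ after step $t$.

**Theorem 1.7.** Let $u:\mathbb Z\to\mathbb R$ be 1-Lipschitz with $u(0)=0$, and let $F_t=\sum_k u(f_t(k))$. For every $\eta>0$ there is an algorithm for unbounded turnstile streams with loss $3\eta+112\ln(2d+2)$ and
$$\Pr[|y_t-F_t|>1+2c]\le3e^{-\eta c}\qquad\text{for all }t\text{ and all }c\ge0.$$

These results concern growth rates. We have not optimized the constants, and they are too large for deployment. The coefficient of $\ln d$ cannot be made arbitrarily small: below $1/2$, distinct elements again needs polynomial error (Proposition 6.1).

### 1.2 Technical Overview

We use rare, temporary corruptions of the data. Their lifetimes have a heavy enough tail that one of them can hide an update for $d$ steps with probability $e^{-O(\Psi(d))}$. The tail is light enough that $O(1)$ corruptions are alive at any time, in expectation.

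The main obstacle is that a corruption must respond to later private updates in order to imitate a real record. The noise therefore depends on the data. Changing one update can change the behavior of many older corruptions, and pure privacy does not let us ignore the unlikely event that there are many.

We handle this with *masks* that override one another. A mask replaces the responses of a record by those of a random imitator. Only the newest living mask on a key is visible, so one new mask can reproduce the combined effect of all older ones.

Masks are attached only to keys that are being updated, which avoids any dependence on the number of keys. This leaves a gap between a changed update and the next update of the same key. During the gap the record is idle, so its effect can be cancelled by data-independent noise, which we call *ghosts*.

A new mask must also follow the changes that occur as older masks die. We align all lifetimes with a sparse set of dyadic scales on which $\Psi$ roughly doubles. The cost of following every change is then a geometric sum. The use of dyadic intervals and of a delay follows [3].

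## 2 Preliminaries

Call a function $\Psi$ on the positive integers *admissible* if it is non-decreasing, $\Psi(1)=\ln4$, $\Psi(n)\ge\ln(2n)$, and $\Psi(2n)\le2\Psi(n)$. The function in Definition 1.2 is admissible, and so is $\ln(4n^2)$. In this section $\Psi$ is any admissible function.

**Scales and epochs.** Let $L_0=1$, and let $L_{\ell+1}$ be the least power of two with $\Psi(L_{\ell+1})\ge2\Psi(L_\ell)$. Put $\psi_\ell=\Psi(L_\ell)$. Admissibility gives
$$2\psi_\ell\le\psi_{\ell+1}\le4\psi_\ell,\qquad \sum_{\ell\ge0} e^{-\psi_\ell}\le\sum_{\ell\ge0}4^{-2^\ell}\le\frac13. \tag{1}$$

The *level-$\ell$ cut points* of a position $j$ are the first two multiples of $L_\ell$ greater than $j$. Let $e_\ell(j)$ be the second one, so that
$$j+L_\ell<e_\ell(j)\le j+2L_\ell.$$
An object of level $\ell$ placed at position $j$ is *alive* at the times $j\le t<e_\ell(j)$.

The cut points of all levels, $c_1<c_2<\cdots$, divide the times from $j$ onward into the *epochs of $j$*, namely $[j,c_1),[c_1,c_2),\dots$. The *reach* of an epoch $I$ of $j$ is $\rho(I)=\max I+1-j$. It is at least $|I|$.

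**Lemma 2.1.**

1. If $i\le j$, every epoch of $j$ lies inside one epoch of $i$. In particular, an object at position $i$ is alive at all times of an epoch of $j$ or at none.
2. The epochs $I$ of $j$ that precede $e_\ell(j)$ satisfy $\sum_I\Psi(\rho(I))\le8\psi_\ell$.
3. For every $d\ge0$ there is a level $\ell$ with $L_\ell>d$ and $\psi_\ell\le4\Psi(d+1)$.

*Proof.* For part 1, every cut point of $i$ that exceeds $j$ is also a cut point of $j$.

For part 2, a cut point of level above $\ell$ that is at most $e_\ell(j)$ is a multiple of $L_\ell$, so it is also a level-$\ell$ cut point. Each epoch in the sum therefore ends just before a cut point of some level $m\le\ell$, and then its reach is at most $2L_m$. By (1), the sum is at most $\sum_{m\le\ell}2\Psi(2L_m)\le4\sum_{m\le\ell}\psi_m\le8\psi_\ell$.

For part 3, take the least $\ell$ with $L_\ell>d$. Either $\ell=0$, or $\psi_\ell\le4\psi_{\ell-1}\le4\Psi(d)$. ∎

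**Masks and piles.** Fix $\eta>0$ and put
$$p_\ell=e^{-\eta-2\psi_\ell},\qquad \gamma_\ell=p_\ell\, e^{-8\psi_\ell}.$$
Each position carries at most one *mask*. It has a mask of level $\ell$ with probability $p_\ell$, and no mask with the remaining probability. A *pile* of level $\ell$ contains a random number $G$ of level-$\ell$ objects, where $\Pr[G=n]=(1-p_\ell)p_\ell^n$ for $n\ge0$. All these choices are independent and can be drawn lazily.

**Lemma 2.2.** Fix a time $t$ and a collection of piles that contains at most $e^{\psi_\ell}$ piles of each level $\ell$. Let $Z$ be the number of masks alive at $t$ plus the number of objects in these piles. Then $\mathbb E\,e^{\eta Z}\le3$.

*Proof.* At most $2L_\ell\le e^{\psi_\ell}$ positions can have a level-$\ell$ object alive at $t$. The masks therefore contribute a factor of at most $\exp(\sum_\ell e^{\psi_\ell}e^\eta p_\ell)\le e^{1/3}$. One pile of level $\ell$ contributes at most $(1-e^{-2\psi_\ell})^{-1}\le\exp(2e^{-2\psi_\ell})$. By (1), all piles together contribute at most $e^{2/3}$. ∎

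**Trees.** We use finite rooted trees in which each internal node has a 0-child, a 1-child, or both. The *rank* of such a tree is the largest $D$ for which some nonempty set of root-to-leaf paths forms a tree with exactly $D$ two-child nodes on every path.

The *Littlestone dimension* of a class of Boolean functions is the largest rank of a tree whose internal nodes are labelled by arguments so that every path is followed by some function in the class. It is infinite if these ranks are unbounded. We need the tree version of the Sauer–Shelah lemma [6, 7].

**Fact 2.3.** A tree of depth at most $n$ and rank at most $D$ has at most $\sum_{i\le D}\binom ni\le(n+1)^D$ leaves.

This follows by induction on $n$. If the root has two children, one of the two subtrees has rank at most $D-1$.

## 3 Warmup: Frequency Statistics

We prove Theorem 1.7, using Section 2 with $\Psi(n)=\ln(4n^2)$. For each position $j$, key $k$, sign $\sigma\in\{-1,1\}$ and level $\ell$, place at $j$ a pile of *tokens* with that key, sign and level. There are infinitely many tokens in total, but the algorithm only looks at keys that occur in the stream.

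> **Algorithm 1.** At time $t$, output $y_t=\sum_{i\le t}\delta_{t,i}$, where $\delta_{t,i}$ is defined as follows. Let $n$ be the reach of the epoch of $i$ that contains $t$.
>
> 1. If position $i$ has a mask alive at $t$, let $\delta_{t,i}$ be a uniformly random multiple of $n^{-2}$ in $[-1,1]$. This value is drawn once for the whole epoch.
> 2. Otherwise, let $v$ be $f_{i-1}(k_i)$ plus the signs of all tokens with key $k_i$ that lie at positions before $i$ and are alive at $t$. Let $\delta_{t,i}$ be $u(v+a_i)-u(v)$, rounded to the nearest multiple of $n^{-2}$.

**Privacy.** Let $x_j=(k,a)$ and $x'_j=(k',a')$, and put $d=\tau-j$. Choose $\ell$ by Lemma 2.1(3). Fix all randomness except the mask at $j$ and the level-$\ell$ piles at $j$. Only finitely many of these piles matter up to time $\tau$.

Take any outcome of these piles in the run on $x$. For the run on $x'$, add one token with key $k$ and sign $a$, and one with key $k'$ and sign $-a'$. Omit a token whose sign would be zero. This map on outcomes is injective and multiplies probabilities by at least $p_\ell^2$. The new tokens are alive throughout $[j,\tau]$. Hence the two runs have the same $\delta_{t,i}$ for all $i\ne j$ and all $t\le\tau$.

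Now fix any outcome of the mask at $j$ in the run on $x$. The values $\delta_{t,j}$ in this run do not depend on the piles at $j$. By Lemma 2.1(1), they are constant on each epoch of $j$. An epoch of reach $n$ allows $2n^2+1\le e^{\Psi(n)}$ values. By Lemma 2.1(2), with probability at least $\gamma_\ell$ the mask at $j$ in the run on $x'$ has level $\ell$ and reproduces these values on $[j,\tau]$.

Every transcript is therefore at least $p_\ell^2\gamma_\ell$ times as likely under $x'$ as under $x$. The loss is at most
$$3\eta+14\psi_\ell\le3\eta+112\ln(2d+2).$$

**Accuracy.** Fix $t$. Call a token at position $j$ *relevant* if it is alive at $t$ and its key equals $k_i$ for some $i$ with $j<i\le t$. The relevant tokens of level $\ell$ come from at most $2\binom{2L_\ell}2\le e^{\psi_\ell}$ piles, which are determined by the input.

Suppose key $k$ has $m$ relevant tokens. Merge them with the real updates of $k$ in order of position, putting tokens at position $j$ after update $j$. The increments of $u$ along the merged sequence telescope to a value within $m$ of $u(f_t(k))$. The increments at real updates are the unrounded values in step 2, and the other $m$ increments have absolute value at most 1. So this key contributes error at most $2m$.

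Rounding contributes less than 1 in total, because $n\ge t-i+1$. Each living mask contributes at most 2. Thus $|y_t-F_t|\le1+2Z$, where $Z$ counts living masks and relevant tokens. Lemma 2.2 and Markov's inequality finish the proof. ∎

## 4 Proof of Theorem 1.3 and the Upper Bounds in Corollary 1.6

The warmup used the fact that counter updates commute and can be undone. It also used a fixed function $u$. A general record type has none of these properties. From now on $\Psi$ is the function in Definition 1.2.

**Imitators.** A bit string is *feasible* for a sequence of commands if some initial state produces it. Every contiguous part of a feasible string is feasible for the corresponding commands. The next lemma is a special case of normalized maximum likelihood prediction [24] with online side information [20].

**Lemma 4.1.** For each $n\ge1$ there is a randomized online procedure, the *imitator of length $n$*, that answers up to $n$ commands with one bit each. For any fixed sequence of at most $n$ commands, its output is always feasible, and each feasible string has probability at least $1/N(n)$.

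*Proof.* For $V\subseteq S$, a command $c=(a,\varphi)$ and a bit $b$, let
$$V^{c,b}=\{a(s):s\in V,\ \varphi(a(s))=b\}.$$
Define $N_0(V)=\mathbf 1[V\ne\emptyset]$ and
$$N_m(V)=\max_c\big(N_{m-1}(V^{c,0})+N_{m-1}(V^{c,1})\big).$$
Then $N_n(S)=N(n)$, and $N_m(V)$ is positive exactly when $V$ is nonempty.

Start with $V_0=S$. On the $i$th command $c$, choose $b$ with probability proportional to $N_{n-i}(V_{i-1}^{c,b})$, and set $V_i=V_{i-1}^{c,b}$. The sets remain nonempty, so the output is feasible. The normalizing sum at step $i$ is at most $N_{n-i+1}(V_{i-1})$. By telescoping, a feasible string of length $m$ has probability at least $N_{n-m}(V_m)/N(n)\ge1/N(n)$. ∎

We view an imitator as a deterministic online function of its commands and an independent random seed.

The *command of key $k$* at time $t$ is $(a_t,\varphi_t)$ if $k_t=k$, and $(\mathrm{id},\varphi_t)$ otherwise. The mask at position $i$, if there is one, *sits on* key $k_i$. For each position and each level, we also place one pile of *ghosts*.

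> **Algorithm 2.**
>
> 1. *Masks.* At the start of each epoch $I$ of $i$ in which it is alive, the mask at $i$ starts a fresh imitator of length $|I|$. During $I$ the imitator receives the commands of key $k_i$.
> 2. *Ghosts.* At the start of each epoch $I$ of $i$ in which it is alive, a ghost at $i$ starts a fresh imitator of length $|I|$, which receives the commands $(\mathrm{id},\varphi_t)$. The ghost also draws a uniform sign $\sigma$ and a uniform $m\in\{1,\dots,|I|\}$. It contributes $\sigma$ times the imitator's bit in the first $m$ steps of $I$, and 0 in the rest of $I$.
> 3. *Output.* If a mask sitting on $k$ is alive at $t$, let $b_t(k)$ be the bit of the one with the largest position. Otherwise let $b_t(k)$ be the true response of record $k$. Output $\sum_k b_t(k)$ plus the contributions of all living ghosts.

**Accuracy.** A key that shows a wrong bit carries a living mask, and each living ghost contributes at most 1 in absolute value. Hence $|y_t-F_t|$ is at most the number of living masks and ghosts. The living ghosts of level $\ell$ come from at most $2L_\ell\le e^{\psi_\ell}$ piles. Lemma 2.2 gives $\mathbb E\,e^{\eta|y_t-F_t|}\le3$.

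**Privacy.** Fix the predicates, and let $x$ and $x'$ differ only at position $j\le\tau$. Put $d=\tau-j$, choose $\ell$ by Lemma 2.1(3), and write $\gamma=\gamma_\ell$. A level-$\ell$ object at any position $i\in[j,\tau]$ is alive throughout $[i,\tau]$.

Call the keys of $x_j$ and $x'_j$ *affected*. There are one or two of them. For an affected key $k$, let $\nu(k)$ be the first position in $(j,\tau]$ with key $k$, or $\tau+1$ if there is none. This position is the same in both streams. We split the randomness into three independent parts:

- $\mu$, the masks at those positions $\nu(k)$ that are at most $\tau$, including their seeds;
- the level-$\ell$ ghosts at position $j$, whose total contribution to the first $\tau$ outputs is a vector $\Gamma\in\mathbb Z^\tau$;
- everything else, which we now fix.

The transcript on $x$ has the form $Y_x(\mu)+\Gamma$, and the transcript on $x'$ has the form $Y_{x'}(\mu)+\Gamma$. The law of $\Gamma$ does not depend on the updates.

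Call a vector in $\mathbb Z^\tau$ *idle* if, for some sign $\sigma$ and some $\nu\in(j,\tau+1]$, it has the following two properties. It vanishes outside $[j,\nu)$. For each epoch $I$ of $j$, there is a state $s_I$ such that its entry at each $t\in I\cap[j,\nu)$ is $\sigma\varphi_t(s_I)$.

**Lemma 4.2.** There is a vector $\Delta$, a sum of at most four idle vectors, such that for every value of $\mu$,
$$\Pr_{\mu'}\big[Y_x(\mu)-Y_{x'}(\mu')=\Delta\big]\ge\gamma^2,$$
where $\mu'$ is a fresh sample of the same masks.

*Proof.* Compare the run on $x$ using $\mu$ with the run on $x'$ using $\mu'$. The fixed ghosts contribute equally to both. Unaffected keys have the same commands and masks in both runs, so they show the same bits. The same is true of affected keys before time $j$. It remains to consider an affected key $k$ on two ranges of times.

*Times in $[j,\nu(k))$.* In either run, the bits of $k$ come from the true record or from a mask at a position at most $j$. They do not depend on $\mu$ or $\mu'$.

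By Lemma 2.1(1), within one epoch of $j$ these bits come from a single source, either the true record or one imitator. They are therefore feasible for the commands of $k$. All these commands after time $j$ apply the identity. So on each epoch $I$ the bits equal $\varphi_t(s_I)$ for one state $s_I$.

Thus the bits under $x$, with sign $+1$, form an idle vector. So do the bits under $x'$, with sign $-1$. Let $\Delta$ be the sum of these vectors over the affected keys.

*Times in $[i,\tau]$, where $i=\nu(k)\le\tau$.* Let $\beta_t$ be the bit that $k$ would show in the run on $x$ if the masks at positions after $i$ were ignored. By Lemma 2.1(1), on each epoch of $i$ the string $\beta$ comes from a single source. It is therefore feasible there for the commands of $k$. Since $i>j$, these commands are the same under $x$ and $x'$.

Consider the event that in $\mu'$ the mask at $i$ has level $\ell$ and outputs $\beta$ on $[i,\tau]$. By Lemmas 4.1 and 2.1(2), its probability is at least
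$$p_\ell\prod_I\frac1{N(|I|)}\ge p_\ell\, e^{-8\psi_\ell}=\gamma,$$
where the product is over the epochs of $i$ that meet $[i,\tau]$.

On this event, $k$ shows the same bits in both runs throughout $[i,\tau]$. Indeed, the masks on $k$ at positions after $i$ have the same levels, seeds and commands in both runs. If one of them is alive, both runs show the bit of the newest one. If none is alive, both runs show $\beta_t$.

Distinct affected keys involve distinct masks, so their events are independent. ∎

**Lemma 4.3.** If $\Delta$ is a sum of at most four idle vectors, then $\Pr[\Gamma=z+\Delta]\ge\gamma^4\Pr[\Gamma=z]$ for every $z\in\mathbb Z^\tau$.

*Proof.* Fix an idle vector, with sign $\sigma$ and endpoint $\nu$, and consider one level-$\ell$ ghost at $j$. On an epoch $I$ that meets $[j,\nu)$, the ghost matches the vector if it draws the sign $\sigma$, the length $m=|I\cap[j,\nu)|$, and the responses of $s_I$. On a later epoch, it matches the vector if it draws the responses of $s_0$, which are all zero. In both cases the probability is at least
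$$\frac1{2|I|\,N(|I|)}=e^{-\Psi(|I|)}.$$
By Lemma 2.1(2), the ghost's contribution up to time $\tau$ equals the idle vector with probability at least $e^{-8\psi_\ell}$.

Write $\Delta$ as a sum of $q\le4$ idle vectors. Let $G$ be the size of the pile, and let $\xi_1,\xi_2,\dots$ be independent ghost contributions. Requiring the last $q$ ghosts to supply the idle vectors gives
$$\Pr[\Gamma=z+\Delta]\ge\sum_{n\ge0}\Pr[G=n+q]\,\Pr[\xi_1+\dots+\xi_n=z]\,e^{-8q\psi_\ell}=\gamma^q\Pr[\Gamma=z].\qquad∎$$

For every transcript $y$ and every value of $\mu$, the two lemmas give
$$\Pr_{\mu',\Gamma}[Y_{x'}(\mu')+\Gamma=y]\ \ge\ \gamma^2\Pr[\Gamma=y-Y_x(\mu)+\Delta]\ \ge\ \gamma^6\Pr[Y_x(\mu)+\Gamma=y].$$
Now average over $\mu$ and over the fixed randomness. The loss is at most
$$6\eta+60\psi_\ell\le6\eta+240\,\Psi(d+1).$$
This proves Theorem 1.3. ∎

**Proof of the upper bounds in Corollary 1.6.** Run Algorithm 2 with $\eta=h(B)/12$. At time $t$, give it the current predicate $\varphi_t$ and the delayed update $x_{t-B}$, or an identity update if $t\le B$.

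The delayed database differs from the true one in at most $B$ records. Markov's inequality then gives the error bound in part 1. The loss is zero at ages below $B$. At an age $d\ge B$ it is at most $h(B)/2+240\,\Psi(d+1)\le h(d)$.

For part 2, apply part 1 with $B'=\max(B,C_T)$ in place of $B$, and take $c=12\ln(9T)/h(B')=O(C_T)$. By a union bound, the maximum error is at most $B'+c=O(C_T)$ with probability at least $2/3$. ∎

## 5 Lower Bounds on the Expiration Rate

Throughout this section $w=2C+1$. The following argument applies to any real-valued statistic of a stream.

An *$(m,d)$-embedding* of a tree assigns two inputs $x^z$ and $\bar x^z$ to each leaf $z$. These two inputs have the same length and the same predicates. They differ in at most $m$ updates, all among their last $d+1$ steps. The embedding also assigns a time $t_v$ and a number $c_v$ to each internal node $v$. For every leaf $z$ below the $b$-child of $v$, we require that:

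- the first $t_v$ steps of $\bar x^z$, including the predicates, depend only on $v$;
- the true answer on $x^z$ at time $t_v$ is $c_v+bw$.

**Lemma 5.1.** Suppose a tree with $M$ leaves and rank $D$ has an $(m,d)$-embedding, and consider an algorithm with loss $h$.

1. If on every $x^z$ all errors are at most $C$ with probability at least $1/2$, then $m\,h(d)\ge\ln(M/2)$.
2. If on every $x^z$ each individual error is at most $C$ with probability at least $7/8$, then $m\,h(d)\ge D/8-\ln2$.

*Proof.* Define the *guess* at $v$ to be $\mathbf 1[y_{t_v}>c_v+w/2]$. On $x^z$, an error of at most $C$ at time $t_v$ makes this guess point toward $z$. Changing the differing updates one at a time shows that an event of probability at least $1/2$ on $x^z$ has probability at least $e^{-mh(d)}/2$ on $\bar x^z$.

Run the algorithm on all the inputs $\bar x^z$ with the same coins. Because the algorithm is online, the guess at $v$ is the same for all leaves below $v$.

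For part 1, consider the event that all guesses on the path to $z$ point toward $z$. For fixed coins it holds on $\bar x^z$ for at most one leaf $z$. Hence $Me^{-mh(d)}/2\le1$.

For part 2, restrict to a set of paths that witnesses the rank. Consider the event that at least $3D/4$ of the guesses at two-child nodes on the path to $z$ point toward $z$. By Markov's inequality it has probability at least $1/2$ on $x^z$. Now choose $z$ by fair coin flips at the two-child nodes. For fixed coins of the algorithm, the number of such guesses on $\bar x^z$ that point toward $z$ is binomial with parameters $D$ and $1/2$. Hoeffding's inequality gives $e^{-mh(d)}/2\le e^{-D/8}$. ∎

**Hiding an arrival time.** Suppose a state satisfying $\varphi$ can be reached from $s_0$ in $r$ updates. Use the predicate $\varphi$ at every step, and divide time into slots of length $rw$. The input $x^z$ puts $w$ records into that state during slot $z$, and has identity updates elsewhere. The input $\bar x^z$ has only identity updates. All identity updates use one fixed key. At the end of slot $i$, the answer on $x^z$ is $w\,\mathbf 1[z\le i]$.

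First use the tree that tests $z\le1,\ z\le2,\dots$ in order, over $\lfloor T/(rw)\rfloor$ slots, and end both inputs after slot $z$. For maximum error $C$ over $T$ steps, Lemma 5.1(1) gives
$$rw\,h(rw)\ge\ln\big(\lfloor T/(rw)\rfloor/2\big). \tag{2}$$
This is the packing argument of [3, 12].

Next use inputs with $2^D$ slots and the binary search tree for $z$. For bounded error with constant $C$, Lemma 5.1(2) gives
$$rw\,h(2^Drw)\ge D/8-\ln2\qquad\text{for every }D. \tag{3}$$

**Hiding a state.** Let the type be $r$-loadable, and let $d\ge2w(r+1)$. Put $n=\lfloor d/w\rfloor-r$, so that $n\ge d/(2w)$. Take the tree of an experiment of length $n$ with $N(n)$ outcomes. For each leaf $z$, choose an initial state $s_z$ that produces it.

The input $x^z$ first spends $rw$ steps loading $s_z$ into $w$ fixed keys, under a fixed predicate. It then follows the path to $z$. For a node $v$ with command $(a,\varphi)$, it spends $w$ steps applying $a$ to the $w$ records, under the predicate $\varphi$. Let $t_v$ be the last of these steps, and let $c_v=0$. The input $\bar x^z$ replaces the loading steps by identity updates to a fixed key.

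This is an $(rw,d)$-embedding whose inputs have length at most $d$. Submultiplicativity of $N$ gives
$$\ln N(n)\ge\frac{\ln N(d)}{2w}. \tag{4}$$

**Proof of Theorem 1.4.** A loadable type has a reachable state that satisfies a predicate, so both constructions apply.

For part 1, (3) gives $h(d)=\Omega(\log d)$. By Fact 2.3, the experiment tree has rank $D\ge\ln N(n)/\ln(n+1)$. Lemma 5.1(2) and (4) give
$$rw\,h(d)\ge\frac{\ln N(d)}{16w\ln(d+1)}-\ln2 .$$
The two bounds together prove the first claim. If $\kappa>0$, then $e^{\kappa n}\le\sum_{i\le D}\binom ni\le(en/D)^D$. This forces $D=\Omega(n)$, and Lemma 5.1(2) gives $h(d)=\Omega(d)$.

For part 2, Lemma 5.1(1) and (4) give $rw\,h(d)\ge\ln N(d)/(2w)-\ln2$. Add this to (2), and use $h(rw)\le h(d)$ and $d<T$. ∎

**Proof of the lower bound in Corollary 1.6.** Let the integer $C$ be an achievable maximum error. Since $h$ is finite-valued and unbounded, we have $C_T\to\infty$ and $C_T=O(\log T)$.

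Let $T$ be large. If $rw>T^{1/3}$, then $rw\ge C_T$. Otherwise (2) gives $2rw\,h(2rw)\ge\ln T$, so $2rw\ge C_T$. In both cases $C=\Omega(C_T)$. ∎

## 6 Applications

**Tables: proof of Corollary 1.5.** A table with $r$ fields is $r$-loadable.

Suppose every $\mathcal H_J$ has Littlestone dimension at most $\Lambda$. In an experiment tree of depth $n$, label each internal node by the set $J$ of fields overwritten so far, including by its own command. Labels only grow along a path, and a node at which all fields have been overwritten has one child.

Consider a maximal connected set of nodes with the same proper label $J$, together with the children through which paths leave it. The response at each of its nodes is the value of one hidden function in $\mathcal H_J$ on a known argument. This piece therefore has rank at most $\Lambda$. By Fact 2.3 it has at most $(n+1)^\Lambda$ exits. Each path meets at most $r$ such pieces, so $N(n)\le(n+1)^{r\Lambda}$. Theorems 1.3 and 1.4 give the rate $\Theta(\log d)$.

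Suppose instead that some $\mathcal H_J$ has infinite dimension. An experiment can evaluate the hidden function on any argument in at most $r$ steps, by overwriting the fields in $J$. Hence $N(rn)\ge2^n$ and $\kappa>0$. Theorem 1.4 gives the lower bound $\Omega(d)$. Adding fresh Laplace noise to each answer attains it. ∎

**Distinct elements and degrees.** Take $S=\mathbb Z$, $s_0=0$, and updates that add $-1$, $0$ or $1$. Distinct elements uses the single predicate $\mathbf 1[f>0]$. In $n$ steps, all states above $n$ give the same responses, and so do all states at most $-n$. Thus $N(n)\le2n+2$, and Theorem 1.3 and Corollary 1.6 apply with $\Psi(d)=O(\log d)$.

If instead $\Phi=\{\mathbf 1[f=c]:c\ne0\}$, then the first response 1 determines the state, so $N(n)\le n+1$. An edge update in a fully dynamic graph consists of two updates to vertex degrees. Hence the number of vertices of degree exactly $c_t$, for any public online choice of $c_t\ge1$, can be released with bounded error and loss $O(\log d)$. Neither bound depends on the number of vertices.

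For distinct elements, the leading constant of the loss matters. The next proof combines the reduction of Jain et al. [16] with reconstruction from Hadamard queries [11, 13].

**Proposition 6.1.** Let $n$ be a power of two. Suppose an algorithm for turnstile distinct elements has loss $h$ and mean squared error at most $\alpha^2$ at each of the first $3n^2$ steps of every input. Then $\alpha^2\ge n\,e^{-h(3n^2)}/72$.

*Proof.* Choose $z\in\{0,1\}^n$ uniformly. At step $i\le n$, insert key $i$ if $z_i=1$, and do nothing otherwise. The count is now $|z|=\sum_i z_i$.

Let $H$ be an $n\times n$ Hadamard matrix. For each row, let $P$ be the set of its $+1$ entries. Insert the keys in $P$, read the count $|P|+\sum_{i\notin P}z_i$, and delete those keys again. The whole stream has length at most $3n^2$.

The corresponding entry of $Hz$ is $|z|-2\sum_{i\notin P}z_i$, so the outputs estimate it with mean squared error at most $9\alpha^2$. Applying $H^{-1}$ estimates $z$ with expected squared Euclidean error at most $9\alpha^2$. After rounding, at most $36\alpha^2$ bits are wrong in expectation. Privacy forces each bit to be wrong with probability at least $1/(1+e^{h(3n^2)})\ge e^{-h(3n^2)}/2$. ∎

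So a loss that is eventually at most $c\ln d$, with $c<1/2$, forces root mean squared error $\Omega(T^{1/4-c/2})$ within $T$ steps. A sufficiently large coefficient gives constant error.

The proposition also shows that the delay in Corollary 1.6 has the right dependence on $\varepsilon$. Let $h(d)=\varepsilon\ln^\lambda(d+2)$ with $\lambda>1$ fixed. As $\varepsilon\to0$, the best time-uniform root mean squared error for distinct elements is
$$\exp\big(\Theta(\varepsilon^{-1/(\lambda-1)})\big).$$
The upper bound follows from Corollary 1.6(1), with $B$ of this order. For the lower bound, apply Proposition 6.1 to the largest power of two $n$ with $\varepsilon\ln^{\lambda-1}(3n^2+2)\le1/4$.

**Global graph statistics.** The logarithmic rate for degrees does not extend to all graph statistics of bounded sensitivity.

**Proposition 6.2.** Consider either the number of connected components or the maximum matching size of a fully dynamic graph. Suppose it can be released on every finite vertex set with loss $h$ and bounded error, where $h$ and the error constant $C$ do not depend on the vertex set. Then $h(d)=\Omega(d)$.

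*Proof.* For components, build $w$ disjoint paths, each on vertices $-2,-1,0,\dots,2^n-1$. For a secret $z\in\{0,\dots,2^n-1\}$, insert the edge $\{-2,z\}$ in each copy. Deleting $\{i,i+1\}$ from every copy gives $w+w\,\mathbf 1[z\le i]$ components. The deleted edges can then be restored.

For matchings, build $w$ disjoint paths, each on vertices $1,\dots,2^{n+1}$. For a secret $z\in\{1,\dots,2^n\}$, attach a pendant vertex to $2z$ in each copy. Temporarily attach a second pendant vertex to $2i-1$. A copy then has a perfect matching exactly when $i\le z$, so the maximum matching has size $w2^n+w\,\mathbf 1[i\le z]$.

In both cases, a binary search for $z$ takes $2wn$ updates. Let $\bar x^z$ replace the $w$ secret insertions by steps that do nothing. This gives a $(w,w(2n+1))$-embedding of a tree of rank $n$. By Lemma 5.1(2), $w\,h(w(2n+1))\ge n/8-\ln2$ for every $n$. ∎

The graphs in this proof have size exponential in the age, so the bound concerns guarantees that are uniform in the number of vertices.

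## 7 Conclusion

For counting queries over loadable records, the expiration rate needed for constant error is governed by experiments on one record. The characterization is tight up to constants for maximum error over a finite horizon. For error at individual steps of an unbounded stream, it is tight when $N$ is polynomial or exponential, which includes all tables. For intermediate growth, a gap of at most $O(\log d)$ remains.

Three further questions are open. The first is the exact coefficient of $\ln d$ at which the error for distinct elements becomes bounded. The second is efficiency, since Algorithm 2 stores the database and its imitators evaluate the numbers $N_m(V)$. The third is a characterization without loadability, which will need a different parameter. To see this, take a counter with one predicate whose sequence of values contains every finite bit string. It has $N(n)=2^n$, yet Theorem 1.7 gives it bounded error with logarithmic loss.
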